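\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\co}{\operatorname{co}}

\title{A short proof of the Hopf-type representation formula\\
of Chen, Darbon and Meng}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit solutions are rare for optimal control problems whose running cost
depends on the state. Chen, Darbon and Meng found such a solution, a Hopf-type
formula, for running costs that in suitable affine coordinates equal
$\frac12|v|^2+\sum_i\max\{a_ix_i,-b_ix_i\}$ with $a_i,b_i>0$. We give a short,
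self-contained proof of their theorem. For every finite convex initial cost, the
formula yields the optimal value and the unique optimal trajectory, is
continuously differentiable for positive times, and is the only continuous
viscosity solution of the Hamilton--Jacobi equation. We also recover their
min-plus formula for minima of finitely many such initial costs. The proof never
differentiates the closed-form value function, and it quotes no duality theorem
for control problems and no comparison theorem. It needs no growth condition on
the initial cost or on the solution.
\end{abstract}

\section{Introduction}

In applications such as trajectory planning and robotics, one looks for the
cheapest way to reach a state $x\in\Rn$ at a time $t>0$. Given a running cost $L$
and an initial cost $\Phi$, the optimal value is
\[
 V(x,t)=\inf\Big\{\Phi(\xi(0))+\int_0^tL(\xi(s),\dot\xi(s))\,ds:\ \xi(t)=x\Big\}.
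\]
Under suitable hypotheses, $V$ solves the Hamilton--Jacobi partial differential
equation (HJ PDE) $\partial_tV+H(x,\nabla_xV)=0$ with initial data $\Phi$, where
$H(x,\cdot)$ is the convex conjugate of $L(x,\cdot)$.

Grids are impractical for this equation in high dimensions, so formulas that
express $V(x,t)$ as a finite-dimensional optimization problem are valuable. If
$\Phi$ is convex and $H$ does not depend on $x$, Hopf's formula \cite{Hopf,BE} is
one, and it leads to fast algorithms \cite{DO}. Min-plus methods \cite{McE}
combine such solutions into solutions for other initial costs. For state-dependent
problems, Chen, Darbon and Meng \cite{CDM} treated the class that an affine change
of variables reduces to
\begin{equation}\label{eq:L}
 L(x,v)=\tfrac12|v|^2+g(x),\qquad
 g(x)=\sum_{i=1}^n\max\{a_ix_i,-b_ix_i\},\qquad a_i,b_i>0 .
\end{equation}
They computed a function $K$, with five branches, that solves the one-dimensional
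problem with linear initial cost. Their main theorem
\cite[Propositions 2.1--2.7]{CDM} states that, for convex $\Phi\colon\Rn\to\R$,
\[
 \sup_{p\in\Rn}\Big\{\sum_{i=1}^nK(x_i,t;p_i,a_i,b_i)-\Phi^*(p)\Big\}
\]
is a classical solution of the HJ PDE. If the local Lipschitz constant of $\Phi$
grows at most polynomially, it states further that this function is the unique
viscosity solution in a class $\mathcal G$ recalled below, that it is the optimal
value, and that the maximizer determines the unique optimal trajectory explicitly.
A min-plus version covers finite minima of such costs that have an affine
minorant. The proof rests on eleven technical lemmas. These differentiate the
branches of $K$ twice, match them across interfaces, establish strict concavity in
$p$ through polynomial inequalities, and estimate growth branch by branch. Both
uniqueness and the identification with the optimal value are then taken from a
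theorem of Bardi and Da Lio \cite{BDL}.

Parts of the theorem can also be approached through general theories. The closest
is that of Rockafellar and Wolenski \cite{RW1,RW2}, who derived envelope formulas
of this form and a method of characteristics from the duality theory of convex
Bolza problems. In their language, $K$ is the dualizing kernel. Goebel \cite{Goe}
studied differentiability of the value function in that setting. Uniqueness
without growth conditions is known for state-independent Hamiltonians
\cite{Str} and for $C^2$ Tonelli Hamiltonians \cite{Fat}; the Hamiltonian of
\eqref{eq:L} is of neither kind.

In this paper, we prove the whole theorem using only basic facts about convex
functions on $\Rn$ and the definition of a viscosity solution. The closed forms are
used once, to check that the proposed trajectories solve
$\ddot\gamma\in\partial g(\gamma)$ and have the stated cost. The rest consists of
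three arguments, none of which sees the branches.
\begin{enumerate}
\item One convexity inequality, \eqref{eq:basic} below, gives the Hopf-type
formula, the optimal trajectory, and uniqueness of both the trajectory and the
maximizer.
\item Optimal trajectories never approach each other and have bounded
acceleration. Hence their terminal velocity is continuous, and this gives the PDE
in the classical sense.
\item Two explicit test functions give uniqueness of the viscosity solution, for
the convex and the min-plus cases at once.
\end{enumerate}
The growth condition on $\Phi$ and the restriction to $\mathcal G$ turn out to be
unnecessary.

The closed forms are those of \cite{CDM}, and the tools have earlier sources.
Inequality \eqref{eq:basic} is the classical sufficiency argument for convex
variational problems, with its quadratic remainder kept. That argument and the
monotonicity behind item 2 appear in Rockafellar's work \cite{Roc70}.
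Lemma~\ref{lem:dom} is the domination property of weak KAM theory (see
\cite[Proposition 2.8]{CCF} for the Tonelli case). Lemma~\ref{lem:comp} adapts
Ishii's truncation by a subsolution that tends to $-\infty$ \cite{Ish}, with the
minimum smoothed by the standard log-sum-exp function. Our contribution is the
short, complete proof assembled from these tools.

The paper is arranged as follows. Section~\ref{sec:1d} verifies the
one-dimensional formulas, and Section~\ref{sec:sep} proves the theorem for the cost
\eqref{eq:L}. Section~\ref{sec:gen} carries out the change of variables, and
Section~\ref{sec:min} treats non-convex initial costs. Section~\ref{sec:sum} is a
summary, and the Appendix proves the two lemmas on viscosity solutions. We do not
revisit the numerical algorithms of \cite{CDM}.

\section{Analytical solutions}\label{sec:main}

Let $M$ be a symmetric positive definite matrix and let $U\colon\Rn\to(-\infty,0]$.
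A \emph{trajectory} is a Lipschitz map $\xi\colon[0,t]\to\Rn$. We study the optimal
control problem
\begin{equation}\label{eq:OC}
 \inf\Big\{\Phi(\xi(0))+\int_0^t\Big(\tfrac12\ip{\dot\xi}{M^{-1}\dot\xi}-U(\xi)\Big)ds:
 \ \xi(t)=x\Big\}
\end{equation}
and the HJ PDE
\begin{equation}\label{eq:HJ}
 \partial_tV+\tfrac12\ip{\nabla_xV}{M\nabla_xV}+U(x)=0\quad(x\in\Rn,\ t>0),
 \qquad V(\cdot,0)=\Phi .
\end{equation}

A function $W\in C(\Rn\times[0,\infty))$ is a \emph{viscosity subsolution} if
$\partial_t\varphi+\frac12\ip{\nabla_x\varphi}{M\nabla_x\varphi}+U\le0$ at every
point with $t>0$ near which $\varphi$ is $C^1$ and at which $W-\varphi$ has a local
maximum. For a \emph{supersolution}, the reverse inequality holds at local minima.
A \emph{viscosity solution} is both, and has the prescribed initial data. The class
$\mathcal G$ of \cite{CDM} consists of the $W\in C(\Rn\times[0,\infty))$ whose
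spatial subdifferential is bounded on bounded sets and for which, for some
$\alpha\in\Rn$, the function $W-\ip\alpha x$ is bounded below on every strip
$\Rn\times[0,T]$.

We use the following facts from \cite{Roc}. A convex function $\Phi\colon\Rn\to\R$
is locally Lipschitz and has an affine minorant. Its conjugate
$\Phi^*(p)=\sup_y\{\ip py-\Phi(y)\}$ is proper, convex and lower semicontinuous,
$\Phi^{**}=\Phi$, and
\[
 y\in\partial\Phi^*(p)\iff p\in\partial\Phi(y)\iff\Phi(y)+\Phi^*(p)=\ip py .
\]

In Sections~\ref{sec:1d} and~\ref{sec:sep} and in the Appendix, $M$ is the identity
and $U=-g$, with $g$ and $L$ as in \eqref{eq:L}. Let $\Lambda$ be a Lipschitz
constant of $g$, so that $0\le g(x)\le\Lambda|x|$. Write
\[
 A_t(\xi)=\int_0^tL(\xi,\dot\xi)\,ds,\qquad J_t(\xi)=\Phi(\xi(0))+A_t(\xi).
\]
An \emph{extremal} is a $C^1$ trajectory $\gamma$ with Lipschitz derivative such
that $\ddot\gamma\in\partial g(\gamma)$ almost everywhere. In particular
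$|\ddot\gamma|\le\Lambda$. If $\gamma$ is an extremal, $\xi$ is any trajectory and
$d=\xi-\gamma$, then
$L(\xi,\dot\xi)-L(\gamma,\dot\gamma)\ge
\frac12|\dot d|^2+\ip{\dot\gamma}{\dot d}+\ip{\ddot\gamma}{d}$ almost everywhere.
Integration gives
\begin{equation}\label{eq:basic}
 A_t(\xi)-A_t(\gamma)\ \ge\ \ip{\dot\gamma(t)}{d(t)}-\ip{\dot\gamma(0)}{d(0)}
 +\frac12\int_0^t|\dot d|^2\,ds .
\end{equation}

\subsection{One-dimensional case}\label{sec:1d}

Let $g(x)=\max\{ax,-bx\}$ with $a,b>0$. We recall the formulas of \cite{CDM},
regrouped. Let $p\ge0$ and $t\ge0$, and put $\theta=(t-p/b)_+$, where
$z_+=\max\{z,0\}$. The five regions, which partition the $x$-axis, are
\begin{gather*}
 \Omega_1:\ x\ge pt+\tfrac a2t^2,\qquad
 \Omega_2:\ x<-\tfrac b2\theta^2,\qquad
 \Omega_3:\ \tfrac a2\theta^2\le x<pt+\tfrac a2t^2,\\
 \Omega_4:\ 0\le x<\tfrac a2\theta^2,\qquad
 \Omega_5:\ -\tfrac b2\theta^2\le x<0 .
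\end{gather*}
Let $c=a$ if $x\ge0$ and $c=-b$ if $x<0$. Set $k=a+2b$, $B=bt-p$ and, on
$\Omega_3$, $D=\sqrt{B^2+2kx}$. The value $K=K(x,t;p,a,b)$ is
\begin{equation}\label{eq:K}
 K=\begin{cases}
 (p+ct)x-\dfrac{(p+ct)^3-p^3}{6c}&\text{on }\Omega_1\cup\Omega_2,\\[2ex]
 \dfrac{a+b}{3k^2}(B^3+D^3)-\dfrac{bBx}{k}-\dfrac{B^3+p^3}{6b}&\text{on }\Omega_3,\\[2ex]
 \dfrac{c^2}{3}\Big(\dfrac{2x}{c}\Big)^{3/2}-\dfrac{p^3}{6b}&\text{on }\Omega_4\cup\Omega_5 .
 \end{cases}
\end{equation}
The trajectory $\gamma(s)=\gamma(s;x,t,p,a,b)$, for $0\le s\le t$, is
\begin{equation}\label{eq:gamma}
 \gamma(s)=\begin{cases}
 x-p(t-s)-\frac c2(t^2-s^2)&\text{on }\Omega_1\cup\Omega_2,\\[1ex]
 w(s-\tau)-\frac b2(\tau-s)_+^2+\frac c2(s-t+r)_+^2&\text{on }\Omega_3\cup\Omega_4\cup\Omega_5,
 \end{cases}
\end{equation}
where $w=p-b\tau$ and
\[
 r=\frac{B+D}{k},\quad\tau=t-r\quad\text{on }\Omega_3;\qquad\qquad
 r=\sqrt{\frac{2x}{c}},\quad\tau=\frac pb\quad\text{on }\Omega_4\cup\Omega_5 .
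\]
For $p<0$, one sets $K(x,t;p,a,b)=K(-x,t;-p,b,a)$ and
$\gamma(s;x,t,p,a,b)=-\gamma(s;-x,t,-p,b,a)$. Note that $K(x,0;p,a,b)=px$.

The next proposition is all that we need to know about these formulas.

\begin{prop}\label{prop:1d}
Let $x,p\in\R$ and $t>0$. Then $\gamma$ is an extremal with $\dot\gamma(0)=p$ and
$\gamma(t)=x$, and $p\gamma(0)+A_t(\gamma)=K(x,t;p,a,b)$.
\end{prop}

\begin{proof}
Reflection in the origin exchanges $a$ and $b$, so we may assume $p\ge0$. The set
$\partial g(z)$ contains $a$ if $z\ge0$, contains $-b$ if $z\le0$, and contains $0$
if $z=0$. Thus we only have to check signs and endpoints.

On $\Omega_1\cup\Omega_2$ we have $\dot\gamma(s)=p+cs$ and $\gamma(t)=x$. On
$\Omega_1$, $\gamma$ increases from $\gamma(0)\ge0$. On $\Omega_2$, its maximum is
$\gamma(t-\theta)=x+\frac b2\theta^2<0$. So $\gamma$ is an extremal in both cases.

On $\Omega_3$, $r$ is the larger root of $\frac k2r^2-Br=x$. As $r$ runs over
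$[\theta,t]$, the left side increases from $\frac a2\theta^2$ to $pt+\frac a2t^2$.
Hence $\theta\le r\le t$ and $w=br-B\ge0$. On $\Omega_4\cup\Omega_5$ we have $w=0$
and $r\le\theta=t-\tau$. In all three regions, therefore,
\[
 0\le\tau\le t-r\le t,\qquad w\ge0,\qquad x=wr+\tfrac c2r^2=\gamma(t),\qquad
 \dot\gamma(0)=w+b\tau=p .
\]
The curve $\gamma$ is $C^1$. On $(0,\tau)$ we have $\gamma\le0$ and
$\ddot\gamma=-b$. On $(\tau,t-r)$, which is empty for $\Omega_3$, we have
$\gamma=0$. On $(t-r,t)$ we have $c\gamma\ge0$ and $\ddot\gamma=c$. So $\gamma$ is
again an extremal.

In every case $g(\gamma)=\gamma\ddot\gamma$ almost everywhere, and integration by
parts gives
\[
 p\gamma(0)+A_t(\gamma)=x\dot\gamma(t)-\frac12\int_0^t\dot\gamma^2\,ds .
\]
On $\Omega_1\cup\Omega_2$ this is the first line of \eqref{eq:K}. Elsewhere it equals
\[
 x(w+cr)-\frac{p^3-w^3}{6b}-\frac{(w+cr)^3-w^3}{6c}
 =\frac{w^3-p^3}{6b}+\frac{w^2r}{2}+cwr^2+\frac{c^2r^3}{3}.
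\]
For $w=0$ this is the third line of \eqref{eq:K}. On $\Omega_3$, substitute $c=a$
and $w=br-B$ here, and substitute $D=kr-B$ and $x=\frac k2r^2-Br$ in the second line
of \eqref{eq:K}. Both expressions become
\[
 \frac{(a+b)k}{3}\,r^3-\Big(a+\frac{3b}{2}\Big)Br^2+B^2r-\frac{B^3+p^3}{6b}.\qedhere
\]
\end{proof}

\subsection{Separable high-dimensional case}\label{sec:sep}

Now let $n\ge1$ be arbitrary. For a convex function $\Phi\colon\Rn\to\R$, the
Hopf-type formula is
\begin{equation}\label{eq:Hopf}
 V(x,t)=\sup_{p\in\Rn}\Big\{\sum_{i=1}^nK(x_i,t;p_i,a_i,b_i)-\Phi^*(p)\Big\},
 \qquad x\in\Rn,\ t\ge0 .
\end{equation}
In particular $V(\cdot,0)=\Phi^{**}=\Phi$. For fixed $(x,t)$, let $\gamma_p$ be the
trajectory with components $\gamma(s;x_i,t,p_i,a_i,b_i)$.
Proposition~\ref{prop:OC} solves the control problem, and
Proposition~\ref{prop:HJ} deduces the statements about the PDE from it. Taking
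$n=1$ gives the one-dimensional results of \cite{CDM}.

\begin{prop}\label{prop:OC}
Let $\Phi\colon\Rn\to\R$ be convex, $x\in\Rn$ and $t>0$. The supremum in
\eqref{eq:Hopf} is finite and is attained at a unique point $p^*$. The problem
\eqref{eq:OC} has optimal value $V(x,t)$, and $\gamma_{p^*}$ is its unique optimal
trajectory. Moreover $p^*\in\partial\Phi(\gamma_{p^*}(0))$.
\end{prop}

\begin{proof}
Write $F(p)$ for the sum in \eqref{eq:Hopf} and put $y_p=\gamma_p(0)$. By
Proposition~\ref{prop:1d} in each coordinate, $\gamma_p$ is an extremal with initial
velocity $p$ and endpoint $x$, and $F(p)=\ip p{y_p}+A_t(\gamma_p)$. By
\eqref{eq:basic}, every trajectory $\xi$ with $\xi(t)=x$ satisfies
\begin{equation}\label{eq:gap}
 \ip p{\xi(0)}+A_t(\xi)\ \ge\ F(p)+\frac12\int_0^t|\dot\xi-\dot\gamma_p|^2\,ds .
\end{equation}
Thus $F$ is a minimum of affine functions of $p$, so it is upper semicontinuous.
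The constant trajectory gives $F(p)\le\ip px+tg(x)$. Restricting the supremum that
defines $\Phi^*(p)$ to the unit ball around $x$, we obtain
\begin{equation}\label{eq:coercive}
 F(p)-\Phi^*(p)\ \le\ tg(x)+\max_{|y-x|\le1}\Phi(y)-|p| .
\end{equation}
Hence the supremum is finite and attained. Let $p$ be any maximizer.

For $h\in\Rn$, take $\xi=\gamma_{p+h}$ in \eqref{eq:gap}. Both trajectories end at
$x$, so the Cauchy--Schwarz inequality and completion of the square give
\[
 F(p+h)-F(p)\ \ge\ \ip h{y_{p+h}}+\frac{|y_{p+h}-y_p|^2}{2t}
 \ \ge\ \ip h{y_p}-\frac t2|h|^2 .
\]
By convexity of $\Phi^*$ and maximality of $p$, for $0<\eps<1$,
\[
 \Phi^*(p+h)-\Phi^*(p)\ge\frac{\Phi^*(p+\eps h)-\Phi^*(p)}{\eps}
 \ge\frac{F(p+\eps h)-F(p)}{\eps}\ge\ip h{y_p}-\frac{\eps t}{2}|h|^2 .
\]
Letting $\eps\to0$ shows that $y_p\in\partial\Phi^*(p)$. Therefore
$p\in\partial\Phi(y_p)$ and $J_t(\gamma_p)=F(p)-\Phi^*(p)=V(x,t)$. For any $\xi$
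ending at $x$, the inequality $\Phi(\xi(0))\ge\ip p{\xi(0)}-\Phi^*(p)$ and
\eqref{eq:gap} give
\[
 J_t(\xi)\ \ge\ V(x,t)+\frac12\int_0^t|\dot\xi-\dot\gamma_p|^2\,ds .
\]
So $\gamma_p$ is the unique optimal trajectory. The maximizer is unique because it
is the initial velocity of this trajectory.
\end{proof}

\begin{prop}\label{prop:HJ}
Let $\Phi\colon\Rn\to\R$ be convex and let $V$ be given by \eqref{eq:Hopf}.
\begin{itemize}
\item[(a)] $V$ is locally Lipschitz on $\Rn\times[0,\infty)$ and belongs to
$\mathcal G$. On $\Rn\times(0,\infty)$ it is $C^1$, with a locally
$\frac12$-H\"older gradient, and it solves \eqref{eq:HJ}.
\item[(b)] $V$ is the only viscosity solution of \eqref{eq:HJ} in
$C(\Rn\times[0,\infty))$, and in particular the only one in $\mathcal G$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Call an extremal $\gamma$ a \emph{characteristic} if
$\dot\gamma(0)\in\partial\Phi(\gamma(0))$. For a characteristic $\gamma$ and any
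trajectory $\xi$, \eqref{eq:basic} gives
\[
 J_t(\xi)\ \ge\ J_t(\gamma)+\ip{\dot\gamma(t)}{\xi(t)-\gamma(t)} .
\]
So every characteristic is optimal for its endpoint. By Proposition~\ref{prop:OC},
exactly one characteristic ends at each $(x,t)$ with $t>0$. Let $q(x,t)$ be its
terminal velocity. The last inequality, applied at $x$ and at $y$, yields
\begin{equation}\label{eq:sandwich}
 \ip{q(x,t)}{y-x}\ \le\ V(y,t)-V(x,t)\ \le\ \ip{q(y,t)}{y-x} .
\end{equation}
Let $\gamma$ be the characteristic ending at $(x,t)$. Its restriction to $[0,s]$ is
again a characteristic. Hence $\dot\gamma(s)=q(\gamma(s),s)$ for $s>0$, and
$V(\gamma(s),s)=J_s(\gamma)$ for $s\ge0$. It follows that, for $0\le s<t$,
\begin{equation}\label{eq:time}
 V(x,t)-V(x,s)=\int_s^tL(\gamma,\dot\gamma)\,d\sigma-\big[V(x,s)-V(\gamma(s),s)\big].
\end{equation}

\emph{Local bounds.} Let $\ip\alpha\cdot+\beta$ be an affine minorant of $\Phi$.
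Since $L(x,v)\ge\ip\alpha v-\frac12|\alpha|^2$, the optimal value satisfies
\begin{equation}\label{eq:lower}
 V(x,t)\ \ge\ \ip\alpha x+\beta-\tfrac t2|\alpha|^2 .
\end{equation}
By \eqref{eq:coercive} and \eqref{eq:lower}, $\dot\gamma(0)=p^*$ is bounded for
$|x|\le R$ and $0<t\le R$. As $|\ddot\gamma|\le\Lambda$, we get $|\dot\gamma|\le C_R$
on $[0,t]$ for these $(x,t)$, with $C_R$ independent of $(x,t)$. Now
\eqref{eq:sandwich} shows that $V(\cdot,t)$ is locally Lipschitz, uniformly for
bounded $t>0$; the function $V(\cdot,0)=\Phi$ is locally Lipschitz too. The right
side of \eqref{eq:time} is therefore $O(t-s)$ on bounded sets. So $V$ is locally
Lipschitz on $\Rn\times[0,\infty)$, and with \eqref{eq:lower} this gives
$V\in\mathcal G$.

\emph{Continuity of $q$.} Let $\gamma$ and $\eta$ be the characteristics ending at
$(x,t)$ and $(y,t)$. By \eqref{eq:sandwich} at time $s$, we have
$\ip{\dot\gamma(s)-\dot\eta(s)}{\gamma(s)-\eta(s)}\ge0$. Thus $|\gamma-\eta|$ is
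nondecreasing, and $|\gamma-\eta|\le|x-y|$ on $[0,t]$. Taylor's formula gives
$|x-\gamma(t-h)-hq(x,t)|\le\frac12\Lambda h^2$, and likewise for $\eta$. Subtracting,
\[
 |q(x,t)-q(y,t)|\ \le\ \frac2h|x-y|+\Lambda h\qquad(0<h\le t).
\]
For $0<h\le s\le t\le R$ and $|x|\le R$, we pass through the point $(\gamma(s),s)$
and obtain
\[
 |q(x,t)-q(y,s)|\ \le\ \Lambda(t-s)+\frac2h\big(|x-y|+C_R(t-s)\big)+\Lambda h .
\]
For nearby points, the choice $h=(|x-y|+t-s)^{1/2}$ shows that $q$ is locally
$\frac12$-H\"older on $\Rn\times(0,\infty)$.

\emph{The equation.} Since $q$ is continuous, \eqref{eq:sandwich} gives
$\nabla_xV=q$. Fix $x$ and $t_0>0$, and put $q_0=q(x,t_0)$. Divide \eqref{eq:time} by
$t-s$, and let $s$ and $t$ both tend to $t_0$ with $s<t$. Then $\gamma\to x$ and
$\dot\gamma\to q_0$ uniformly on $[s,t]$. The first term tends to $L(x,q_0)$, and by
\eqref{eq:sandwich} the bracketed term tends to $|q_0|^2$. Hence $\partial_tV$ exists
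and equals $g-\frac12|q|^2$. This proves (a).

(b) A classical solution is a viscosity solution. Let $W$ be any viscosity solution.
Lemma~\ref{lem:dom} along the optimal trajectory gives $W\le V$, and
Lemma~\ref{lem:comp} with $m=1$ gives $W\ge V$.
\end{proof}

\begin{rem}
The exponent $\frac12$ cannot be improved. For $n=1$ and $\Phi=0$, we have
$V(x,t)=K(x,t;0,a,b)$, so $\partial_xV=\sqrt{2ax}$ for $0\le x<\frac a2t^2$.
\end{rem}

\subsection{General high-dimensional case}\label{sec:gen}

Let $P$ be an invertible $n\times n$ matrix, let $x_0\in\Rn$, and let
$e_1,\dots,e_n$ be the standard basis. As in \cite{CDM}, we assume that $M=PP^T$,
that $U(\cdot+x_0)$ is non-positive and positively $1$-homogeneous, and that
\begin{equation}\label{eq:level}
 \{x:U(x+x_0)\ge-1\}=PS,\qquad
 S=\co\{e_i/a_i,\ -e_i/b_i:\ 1\le i\le n\},
\end{equation}
for some $a_i,b_i>0$. Put $\tilde\Phi(y)=\Phi(Py+x_0)$. Let $\tilde V$ be given by
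\eqref{eq:Hopf} with $\tilde\Phi$ in place of $\Phi$, and let
$\tilde\gamma(\cdot\,;y,t)$ be the trajectory of Proposition~\ref{prop:OC} for
$\tilde\Phi$. With $y=P^{-1}(x-x_0)$, define
\begin{equation}\label{eq:general}
 V(x,t)=\tilde V(y,t),\qquad\gamma(s;x,t)=P\tilde\gamma(s;y,t)+x_0 .
\end{equation}

\begin{prop}\label{prop:gen}
Let $M$ and $U$ be as above and let $\Phi\colon\Rn\to\R$ be convex. The function $V$
in \eqref{eq:general} has properties (a) and (b) of Proposition~\ref{prop:HJ}. For
$t>0$, it is the optimal value of \eqref{eq:OC}, and $\gamma(\cdot\,;x,t)$ is the
unique optimal trajectory.
\end{prop}

\begin{proof}
We first check that $S=\{g\le1\}$. The convex function $g$ equals $1$ at the points
generating $S$, so $S\subset\{g\le1\}$. Conversely, each $y$ is a combination of
these points with non-negative weights of sum $g(y)$, and $0\in S$.

Thus $g$ and $y\mapsto-U(Py+x_0)$ are non-negative, positively $1$-homogeneous
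functions with the same unit sublevel set, so they are equal. Also
$\ip{Pv}{M^{-1}Pv}=|v|^2$ and $\ip\pi{M\pi}=|P^T\pi|^2$ for all $v,\pi\in\Rn$. The
substitution $x=Py+x_0$ therefore turns \eqref{eq:OC} and \eqref{eq:HJ} into their
separable versions with initial cost $\tilde\Phi$. It preserves trajectories, test
functions, regularity and the class $\mathcal G$. Propositions~\ref{prop:OC}
and~\ref{prop:HJ} now apply.
\end{proof}

\subsection{Extension to minima of convex initial costs}\label{sec:min}

Let $\Phi=\min_{1\le j\le m}\Phi_j$, where each $\Phi_j\colon\Rn\to\R$ is convex.
Let $V_j$ and $\gamma_j$ be given by \eqref{eq:general} for $\Phi_j$, and put
$V=\min_jV_j$. Call $j$ \emph{active} at $(x,t)$ if $V_j(x,t)=V(x,t)$.

\begin{prop}\label{prop:min}
Let $M$ and $U$ be as in Section~\ref{sec:gen}.
\begin{itemize}
\item[(a)] $V$ is the only viscosity solution of \eqref{eq:HJ} in
$C(\Rn\times[0,\infty))$. If $\Phi$ has an affine minorant, then $V\in\mathcal G$.
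\item[(b)] For $t>0$, $V(x,t)$ is the optimal value of \eqref{eq:OC}, and
$\gamma_j(\cdot\,;x,t)$ is an optimal trajectory for every active $j$.
\end{itemize}
\end{prop}

\begin{proof}
By the substitution above, we may work in the separable case. Part (b) follows from
Proposition~\ref{prop:OC} by exchanging the infimum over trajectories with the
minimum over $j$.

For (a), note that $V$ is locally Lipschitz and $V(\cdot,0)=\Phi$. If $V-\varphi$ has
a local minimum at $(x,t)$, then so does $V_j-\varphi$ for an active $j$. Hence $V$
is a supersolution. If $V-\varphi$ has a local maximum at $(x,t)$, put
$v=\nabla_x\varphi(x,t)$. Apply Lemma~\ref{lem:dom} to each $V_j$ along the segment
with velocity $v$ ending at $(x,t)$, and take the minimum over $j$. For small $h>0$,
this gives
\[
 \varphi(x,t)-\varphi(x-hv,t-h)\le V(x,t)-V(x-hv,t-h)\le\int_0^hL(x-sv,v)\,ds .
\]
Dividing by $h$ and letting $h\to0$ gives
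$\partial_t\varphi+\frac12|v|^2\le g(x)$. So $V$ is a subsolution.

If $W$ is any viscosity solution, then $W\le V$ by Lemma~\ref{lem:dom} along an
active $\gamma_j$, and $W\ge V$ by Lemma~\ref{lem:comp}. Finally, if $\Phi$ has an
affine minorant, then \eqref{eq:lower} holds by (b), so $V\in\mathcal G$.
\end{proof}

\section{Summary}\label{sec:sum}

We have proved the representation theorem of \cite{CDM} for the running cost
\eqref{eq:L} and the affine transforms in Section~\ref{sec:gen}. The initial cost
may be any finite convex function or any finite minimum of such functions, and
uniqueness holds among all continuous viscosity solutions. Apart from the formulas
of Section~\ref{sec:1d}, the separable proof uses only that $g$ is convex,
non-negative and Lipschitz with $g(0)=0$. A natural next step is to look for other
such costs whose extremals can be written in closed form.

\appendix
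\section{Two technical lemmas for Section~\ref{sec:main}}

Both lemmas concern the equation $\partial_tW+\frac12|\nabla_xW|^2=g(x)$. Neither
uses any result of Section~\ref{sec:main}.

\begin{lem}\label{lem:dom}
Let $W$ be a viscosity subsolution, let $0\le t_0<t_1$, and let
$\xi\colon[t_0,t_1]\to\Rn$ be $C^1$. Then
\[
 W(\xi(t_1),t_1)\ \le\ W(\xi(t_0),t_0)+\int_{t_0}^{t_1}L(\xi,\dot\xi)\,ds .
\]
\end{lem}

\begin{proof}
Let $\eps>0$. On the tube $Q=\{(x,s):|x-\xi(s)|<\eps,\ t_0\le s<t_1\}$, define
\[
 \varphi(x,s)=\int_{t_0}^sL(\xi,\dot\xi)\,d\sigma
 +\frac{|x-\xi(s)|^2}{\eps^2-|x-\xi(s)|^2}+\Lambda\eps s+\frac{\eps}{t_1-s}\ \ge0 .
\]
The time derivative of the second term is $-\ip{\nabla_x\varphi}{\dot\xi}$. Hence
\[
 \partial_s\varphi+\tfrac12|\nabla_x\varphi|^2-g(x)
 =\tfrac12|\nabla_x\varphi-\dot\xi|^2+g(\xi)-g(x)+\Lambda\eps+\frac{\eps}{(t_1-s)^2}>0 .
\]
So $W-\varphi$ has no local maximum in $Q$ with $s>t_0$. It does attain a maximum on
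$Q$, because $W$ is bounded there and $\varphi\to\infty$ at the side and the top of
the tube. This maximum lies at time $t_0$, and so
\[
 W(\xi(s),s)\ \le\ \varphi(\xi(s),s)+\max_{|x-\xi(t_0)|\le\eps}W(x,t_0)
 \qquad(t_0\le s<t_1).
\]
Let $\eps\to0$, and then let $s\to t_1$.
\end{proof}

\begin{lem}\label{lem:comp}
Let $u_1,\dots,u_m\in C(\Rn\times[0,\infty))$ be $C^1$ solutions for $t>0$. If $W$ is
a viscosity solution with initial data $\min_ju_j(\cdot,0)$, then $W\ge\min_ju_j$.
\end{lem}

\begin{proof}
Fix $T>0$ and $N>0$. Lemma~\ref{lem:dom} along the segment from $(x,s)$ to
$(0,s+2T)$ gives
\begin{equation}\label{eq:Wlower}
 W(x,s)\ \ge\ \min_{2T\le\sigma\le3T}W(0,\sigma)-\frac{|x|^2}{4T}-2T\Lambda|x|
 \qquad(0\le s\le T).
\end{equation}
On $\Rn\times[0,T)$, define
\[
 u_0(x,s)=N-\frac{1+|x|^2}{2(T-s)},\qquad
 u=-\frac1N\log\sum_{j=0}^me^{-Nu_j}\ \le\ \min_{0\le j\le m}u_j .
\]
We have $\partial_su_0+\frac12|\nabla_xu_0|^2=-\frac12(T-s)^{-2}<g$. The space-time
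gradient of $u$ is a convex combination, with positive weights, of those of
$u_0,\dots,u_m$. By convexity of $|\cdot|^2$, it follows that
$\partial_su+\frac12|\nabla_xu|^2<g$ for $0<s<T$. Since $W$ is a supersolution,
$W-u$ has no local minimum with $0<s<T$.

By \eqref{eq:Wlower}, $W-u\ge W-u_0\to\infty$ as $|x|+(T-s)^{-1}\to\infty$. So $W-u$
attains its minimum on $\Rn\times[0,T)$. This minimum lies at $s=0$, where
$W-u\ge0$. Therefore
\[
 W\ \ge\ u\ \ge\ \min_{0\le j\le m}u_j-\frac{\log(m+1)}{N}
 \qquad\text{on }\Rn\times[0,T).
\]
As $N\to\infty$, $u_0\to\infty$ pointwise. Since $T$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
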